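# Classes of finite VC-dimension have long runs on a subsequence of polynomial length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Having long runs of repeated values is usually treated as a restriction to be imposed on a class of Boolean functions. We show that finite VC-dimension already forces it on a large part of the domain. For every class on $\{1,\dots,n\}$ of dual VC-dimension $D$ and every $\varepsilon>0$, there is a subsequence of length $\Omega(n^{(1-\varepsilon)/(D+1)})$ on which *every* function of the class has only $O_{D,\varepsilon}(\log n)$ runs. If the chosen points may be reordered, the exponent improves to $(1-\varepsilon)/D$. The exponents $1/(D+1)$ and $1/D$ are optimal. So is the number of runs: with $o(\log n)$ runs no polynomial length can be guaranteed, even for $D=2$. The proof rests on a form of Sauer's lemma for functions that are chosen adaptively and at all scales at once.

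**Keywords:** Boolean functions, VC-dimension, runs, Ramsey theory, low crossing number

## 1 Introduction

Let $\mathcal H$ be a nonempty class of functions from $[n]=\{1,\dots,n\}$ to $\{0,1\}$. Its VC-dimension $VC(\mathcal H)$ is the largest number of points on which its members realize all binary patterns. Dually, we say that a set of points $A$ *shatters* the functions $h_1,\dots,h_k$ if $(h_1(x),\dots,h_k(x))$ takes all $2^k$ values as $x$ ranges over $A$. The *dual VC-dimension* $VC^*(\mathcal H)$ is the largest number of members of $\mathcal H$ shattered by $[n]$. If either dimension is $k$, the other is less than $2^{k+1}$ [4]. We use the classical bound of [17, 18, 20].

**Lemma 1 (Sauer's Lemma)** *If $VC(\mathcal H)\le d$, then $|\mathcal H|\le\sum_{i=0}^d\binom ni\le (n+1)^d$.*

Ratsaby [16] studied how this bound is affected by local smoothness. In his terminology, a function has *width* at least $N$ at $x$ if it is constant on $[x-N,x+N]$. He bounded the size of the subclass $\mathcal H_N(\ell)$ of functions whose width exceeds $N$ on some sample of $\ell$ points, in terms of the VC-dimension of the class of difference functions.

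We ask the converse question: how much smoothness is forced by finite VC-dimension alone? On the whole domain there may be none, since even a single function can alternate at every step. We therefore look for a long subsequence on which all the functions have few runs, and hence long ones. Three lines of earlier work bear on this.

The first is Ramsey theory. If $\mathcal H$ consists of the thresholds of a second linear order, the Erdős–Szekeres theorem [8] gives $\sqrt n$ points with at most two runs. For a general class of VC-dimension $d$, colour each $(d+1)$-set by a pattern missing from it. On a monochromatic set every function has at most $2d+1$ runs. This is the bounded alternation along indiscernible sequences that characterizes NIP formulas in model theory [19]. The length it guarantees is only an iterated logarithm of $n$, and indiscernible sequences can be that short even for semialgebraic relations [7] (see also [6]).

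The second is the theorem of Chazelle and Welzl [5], in the form given by Haussler's packing bound [10]. If $VC^*(\mathcal H)=D\ge2$, the domain can be reordered so that every function has $O_D(n^{1-1/D})$ runs. This controls only the total. It does not prevent each stretch of the ordering from being cut into many pieces by some function.

The third consists of the recent polynomial Ramsey theorems for bounded VC-dimension, due to Nguyen, Scott and Seymour [14], Hons [12], and Hanneke and Shaeiri [9]. The strongest of these [9] shows that if $\mathcal H$ distinguishes the $n$ points, then some $n^{\Omega(1/D)}$ points and as many functions form a matching, a co-matching or a half-graph. Here the functions are selected together with the points, and nothing is asserted about the rest of the class.

We obtain a polynomial bound that holds for all functions of the class simultaneously, with the optimal exponent and the optimal order for the number of runs. Section 2 states the results. Section 3 constructs the subsequence, and Section 4 proves optimality. Section 5 applies the construction to graphs.

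## 2 Main Result

For a sequence $Y=(y_1,\dots,y_m)$ in $[n]$ let

$$\operatorname{runs}_Y(h)=1+|\{i<m: h(y_i)\ne h(y_{i+1})\}|$$

be the number of maximal runs of $h$ along $Y$. Put $\operatorname{runs}_Y(\mathcal H)=\max_{h\in\mathcal H}\operatorname{runs}_Y(h)$.

**Theorem 1** *Let $\mathcal H$ be a class on $[n]$ with $VC^*(\mathcal H)\le D$, where $D\ge1$. Let $0<\varepsilon\le1$ and*

$$R=13000\,\varepsilon^{-4}\ln(2|\mathcal H|).$$

*(a) There is an increasing sequence $Y$ of length at least $\frac18n^{(1-\varepsilon)/(D+1)}$ with $\operatorname{runs}_Y(\mathcal H)\le R$.*

*(b) There is a sequence $Y$ of at least $\frac18n^{(1-\varepsilon)/D}$ distinct points with $\operatorname{runs}_Y(\mathcal H)\le R$.*

If $VC(\mathcal H)\le d$, with $d\ge1$ and $n\ge2$, then Lemma 1 gives $R=O(\varepsilon^{-4}d\log n)$ with an absolute implied constant. The choice $\varepsilon=1/\ln n$ gives lengths $\Omega(n^{1/(D+1)})$ and $\Omega(n^{1/D})$ with $O(d\log^5n)$ runs.

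To describe the optimality of Theorem 1, let $L_D(n,r)$ be the largest $m$ such that every class on $[n]$ with $VC^*(\mathcal H)\le D$ admits an increasing sequence $Y$ of length $m$ with $\operatorname{runs}_Y(\mathcal H)\le r$. Define $L_D^*(n,r)$ in the same way with arbitrary sequences of distinct points.

**Theorem 2** *(a) For $D\ge1$ and $1\le r\le n$,*

$$L_D(n,r)\le1+(D+1)(r^Dn)^{1/(D+1)},\qquad L^*_D(n,r)\le1+Drn^{1/D}.$$

*(b) For every $0<\alpha\le1$ there is $\beta>0$ such that $L_2^*(n,\beta\log_2n)<n^\alpha$ for all large $n$.*

Together the theorems exhibit a threshold at logarithmically many runs, and they determine the trade-off everywhere above it.

**Corollary 1** *Fix $D\ge2$, and let $n\to\infty$ with $1\le r\le n$. If $r=o(\log n)$, then $L_D(n,r)\le L_D^*(n,r)=n^{o(1)}$. If $r/\log n\to\infty$, then*

$$L_D(n,r)=n^{o(1)}(r^Dn)^{1/(D+1)},\qquad L_D^*(n,r)=n^{o(1)}\min\{n,\ rn^{1/D}\}.$$

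*There is a constant $C_D$ such that for $r\ge C_D\ln^5n$ both formulas hold to within a factor $O_D(\log^5n)$.*

The Chazelle–Welzl theorem corresponds to the endpoint $r\approx n^{1-1/D}$ of the second formula.

To read Theorem 1 in terms of width, identify $Y$ with $[m]$. Each run contains at most $2(N+1)$ points of width at most $N$. Hence the restricted class satisfies

$$\mathcal H_N(\ell)=\mathcal H\quad\text{whenever}\quad \ell\le m-2(N+1)R,$$

even if the sample points must be distinct. For fixed $D$ and $\varepsilon<1$, every function thus has width $\Omega(m/\log m)$ at 99% of the points of $Y$.

There is also a geometric reading. A function with at most $R$ runs is the sign of a polynomial of degree less than $R$. So on $Y$ the class is realized by halfspaces in dimension $O(\varepsilon^{-4}d\log n)$. On the whole domain, a class of bounded VC-dimension may require dimension $n^{\Omega(1)}$ [2].

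## 3 Proof of Theorem 1

We prove both parts together. In the *ordered case* (a), put $\sigma=2$ and $\Delta=D+1$. In the *free case* (b), put $\sigma=1$ and $\Delta=D$.

The free case with $D=1$ is elementary. Complement functions so that all vanish at the point $1$. No two functions are shattered, so any two supports are nested or disjoint. A depth-first ordering makes every support an interval, which gives at most three runs on the whole domain. We may therefore assume $\Delta\ge2$.

The sequence will be read from the leaves of a random binary tree of nested sets. We need every function to become nearly constant, at an exponential rate, below *every* node, while the sets shrink slowly. For halfspaces, simplicial partitions [13] provide such sets, but general classes of finite VC-dimension have no such partitions [1]. Instead, every node will order its own refinements, one for each future time. The main point is Lemma 4, which shows that all these refinements together cost little more than one of them.

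### 3.1 Test lists

Replace $[n]$ by the interval $(0,n]$, set $h(x)=h(\lceil x\rceil)$, and write $|A|$ for the Lebesgue measure of $A\subseteq(0,n]$. A *cell* is a nonempty finite union of intervals of the form $(a,b]$. No cell shatters more than $D$ members of $\mathcal H$. For a cell $A$ define

$$\rho(h,A)=\frac{\min\{|A\cap h^{-1}(0)|,\ |A\cap h^{-1}(1)|\}}{|A|}.$$

For a list $G$ of functions, let $A/G$ be the partition of $A$ into cells according to the values of these functions, and let

$$\operatorname{err}(h,A/G)=\sum_{P\in A/G}|P|\,\rho(h,P).$$

We use the following result of Haussler, Littlestone and Warmuth [11]: a set $V\subseteq\{0,1\}^k$ of VC-dimension at most $D$ spans at most $D\cdot\#V$ edges of the cube. The next lemma combines Haussler's weighted version of this bound [10] with the minimax theorem.

**Lemma 2** *For every cell $A$ and integer $g\ge0$ there is a probability distribution $\pi_{A,g}$ on lists $G\in\mathcal H^g$ such that*

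$$\mathbb E\operatorname{err}(h,A/G)\le\frac{D|A|}{g+1}\qquad\text{for every }h\in\mathcal H.$$

*Proof:* Fix $h_0,\dots,h_g\in\mathcal H$. Let $V\subseteq\{0,1\}^{g+1}$ be the set of their joint patterns on $A$, and let $p(v)$ be the measure of the part of $A$ with pattern $v$. Then $V$ has VC-dimension at most $D$.

The error of $h_i$ with respect to the other $g$ functions is the sum of $\min\{p(v),p(v')\}$ over the edges $vv'$ of $V$ in direction $i$. Put $V_z=\{v:p(v)>z\}$, and let $e(V_z)$ be the number of edges it spans. Then

$$\sum_{i=0}^g\operatorname{err}\big(h_i,A/(h_j)_{j\ne i}\big)=\int_0^\infty e(V_z)\,dz\le D\int_0^\infty\#V_z\,dz=D|A|.$$

Now draw $h_0,\dots,h_g$ independently from any distribution $\nu$ on $\mathcal H$. The terms on the left have equal expectations. So for every $\nu$, some list $G$ satisfies $\mathbb E_{h\sim\nu}\operatorname{err}(h,A/G)\le D|A|/(g+1)$. The minimax theorem for finite games gives the claim. □

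### 3.2 Delayed refinement

Fix an integer $T\ge1$, integers $g_1,\dots,g_T\ge0$ and a real $M\ge1$. Put

$$\lambda=\sum_{u=1}^Tg_uM^{-u}.$$

A *test* is a pair $(f,u)$, where $f\in\mathcal H$ and the integer $u\ge0$ is its *delay*. A *state* is a pair $s=(A,Q)$ consisting of a cell and a finite list of tests with positive delays. Different entries of $Q$ count as different tests, even if they carry the same function.

In the free case let $A^0=A^1=A$. In the ordered case let $A^0$ and $A^1$ be the left and right halves of $A$ by measure. In both cases $|A^i|=|A|/\sigma$.

**Definition 1** A *step in direction* $i\in\{0,1\}$ takes $(A,Q)$ to a random state $(A',Q')$ as follows.

1. For each $1\le u\le T$, draw a list $G_u$ from $\pi_{A,g_u}$. Append to $Q$ the test $(f,u)$ for each entry $f$ of $G_u$.
2. Decrease all delays by one.
3. Partition $A^i$ by the functions of the tests whose delay is now zero. Choose a part $A'$ with probability $|A'|/|A^i|$. Delete these tests to obtain $Q'$.

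A *random step* is a step in a uniformly random direction. Write $s_t=(A_t,Q_t)$ for the Markov chain of random steps, and $\mathbb E_s$ for expectation when $s_0=s$.

Condition on the lists drawn in a step. For any measurable set $B$, which may depend on these lists, we have

$$\mathbb E\,\frac{|A'\cap B|}{|A'|}=\begin{cases}|A^i\cap B|/|A^i|&\text{for a step in direction }i,\\ |A\cap B|/|A|&\text{for a random step.}\end{cases}\tag{1}$$

**Lemma 3** *For every state $s$, every $h\in\mathcal H$ and $1\le u\le T$,*

$$\mathbb E_s\,\rho(h,A_u)\le\frac D{g_u+1}.$$

*Proof:* Condition on the lists drawn in the first step, and let $G=G_u$ be the one with delay $u$. Fix a majority value of $h$ on each part of $A_0/G$. Let $B$ be the set of points where $h$ differs from that value, so that $|B|=\operatorname{err}(h,A_0/G)$.

The functions in $G$ are applied in step $u$. Hence $A_u$ lies in a single part of $A_0/G$, and $h$ is constant on $A_u\setminus B$. It follows that $\rho(h,A_u)\le|A_u\cap B|/|A_u|$. By repeated use of (1), the right side has conditional expectation $|B|/|A_0|$. Now average over $G$ and apply Lemma 2. □

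### 3.3 Sauer's lemma with delays

Lemma 1 cannot be used directly to count the cells, since different cells choose different tests. We adapt Pajor's proof of it [15], which counts shattered sets, and discount each test according to its delay. (Weighted shattering is also a tool in [9].)

**Lemma 4** *Let $K\ge\sigma M^De^\lambda$. If $s_0=((0,n],\emptyset)$, then $\mathbb E\,[1/|A_t|]\le K^t/n$ for all $t\ge0$.*

*Proof:* Say that a cell shatters a set of tests if it shatters the list of their functions. Such a set has at most $D$ elements. For a cell $A$ and a list $Q$ of tests, with zero delays allowed, define

$$\Phi(A,Q)=\sum_{\substack{W\subseteq Q\\ A\text{ shatters }W}}\ \prod_{(f,u)\in W}M^{-u}.$$

The empty set contributes $1$. Thus $\Phi\ge1$ always, and $\Phi(s_0)=1$. We follow $\Phi$ through the three operations of a step.

*Appending tests.* A shattered subset of the enlarged list is the union of a shattered subset of $Q$ and a set of new tests. So $\Phi$ grows by a factor of at most $\prod_u(1+M^{-u})^{g_u}\le e^\lambda$.

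*Decreasing the delays.* The term of $W$ is multiplied by $M^{\#W}\le M^D$.

*Partitioning.* Replacing $A$ by $A^i$ does not increase $\Phi$. Apply the tests of delay zero one at a time. Let $(f,0)$ be the current test, $P$ a current part, and $Q''$ the list of the other tests still present. If $f$ is constant on $P$, deleting the test leaves the value of $\Phi$ for $P$ unchanged. Otherwise $f$ splits $P$ into cells $P_0$ and $P_1$, and

$$\Phi(P_0,Q'')+\Phi(P_1,Q'')\le\Phi\big(P,Q''\cup\{(f,0)\}\big).$$

Indeed, a set $W\subseteq Q''$ shattered by $P_0$ or by $P_1$ is shattered by $P$. If it is shattered by both, then $P$ also shatters $W\cup\{(f,0)\}$, which has the same weight as $W$.

Thus, whichever lists are drawn, the final parts $P$ of $A^i$ satisfy

$$\sum_P\Phi(P,Q')\le M^De^\lambda\,\Phi(A,Q).$$

The part $P$ is chosen with probability $\sigma|P|/|A|$, so

$$\mathbb E\,\frac{\Phi(A',Q')}{|A'|}\le K\,\frac{\Phi(A,Q)}{|A|}.$$

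Iterate this inequality and use $\Phi\ge1$. □

### 3.4 A random sequence

Consider the complete binary tree whose nodes are the binary words of length at most $T$. Give the root the state $((0,n],\emptyset)$. Given the state $s_v=(A_v,Q_v)$ of an internal node $v$, obtain the states of its children $v0$ and $v1$ by *independent* steps in directions $0$ and $1$. In particular, each child draws its own lists.

Finally, at each leaf $w$ draw $x_w$ uniformly from $A_w$, independently given the states, and set $y_w=\lceil x_w\rceil$. Let $\widetilde Y$ list the $2^T$ points $y_w$ in the lexicographic order of the leaves. In the ordered case $\widetilde Y$ is nondecreasing. In both cases, the states along a uniformly random downward path form the chain of random steps.

**Lemma 5** *Let $K\ge\max\{4,\sigma M^De^\lambda\}$. The number $\Gamma$ of unordered pairs of distinct leaves $w,w'$ with $y_w=y_{w'}$ satisfies*

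$$\mathbb E\,\Gamma\le\frac{(2K)^T}{2n}.$$

*Proof:* A node $v$ at depth $t<T$ is the last common ancestor of $4^{T-t-1}$ pairs of leaves. Condition on $s_v$ and choose one of these pairs uniformly at random. By (1), its two points $x_w,x_{w'}$ are uniform on $A_v^0$ and $A_v^1$ respectively, and they are independent. The probability that $y_w=y_{w'}$ is therefore at most $1/|A_v^1|\le2/|A_v|$. Summing over the nodes and using Lemma 4,

$$\mathbb E\,\Gamma\le\sum_{t<T}2^t\,4^{T-t-1}\,\frac{2K^t}n=\frac{4^T}{2n}\sum_{t<T}\Big(\frac K2\Big)^t\le\frac{4^T}{2n}\Big(\frac K2\Big)^T.$$

The last inequality holds because $K/2\ge2$. □

### 3.5 Tail probability

Fix $h\in\mathcal H$. Label each node $v$ by the majority value of $h$ on $A_v$, with ties resolved as $0$. Below each leaf $w$ attach one further vertex, labelled $h(y_w)$. Call an edge *marked* if its ends have different labels. Let $Z_v$ be the number of marked edges below $v$, and let $Z(h)$ be their total number.

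If $h$ changes value between consecutive entries of $\widetilde Y$, the path joining the two attached vertices contains a marked edge. The leaves below an edge form an interval, so each edge lies on at most two such paths. Hence

$$\operatorname{runs}_{\widetilde Y}(h)\le1+2Z(h).\tag{2}$$

For an internal node $v$, let $\xi_i$ indicate that the edge from $v$ to $vi$ is marked. In that event, the set on which $h$ differs from the label of $v$ fills at least half of $A_{vi}$. By (1) and Markov's inequality,

$$\mathbb E[\xi_0+\xi_1\mid s_v]\le4\rho(h,A_v).\tag{3}$$

Given $s_w$, the edge below a leaf $w$ is marked with probability $\rho(h,A_w)$.

We now choose the parameters. Put $\eta=\varepsilon/6$ and

$$M=2e^{3\eta},\qquad g_u=\big\lfloor D\eta^2\,2^ue^{2\eta u}\big\rfloor,\qquad\theta=\eta^4/5.\tag{4}$$

**Lemma 6** *With the parameters (4), $\mathbb E\,e^{\theta Z(h)}\le5/4$ for every $h\in\mathcal H$ and every $T$.*

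*Proof:* Put $a=e^\eta\le e^{1/6}<1.2$. For $0\le j\le T$ define

$$\psi_j(s)=4a\sum_{u=0}^j(2a)^u\,\mathbb E_s\,\rho(h,A_u).$$

By the Markov property, for $j\ge1$ and $s=(A,Q)$,

$$\psi_j(s)=a\big(4\rho(h,A)+2\,\mathbb E_s\psi_{j-1}(s_1)\big).\tag{5}$$

Lemma 3 bounds the $u$th term of the sum by $\eta^{-2}e^{-\eta u}$ when $u\ge1$. The term with $u=0$ is at most $1/2$. Since $\sum_{u\ge1}e^{-\eta u}\le1/\eta$ and $\eta^{-3}\ge216$, every state satisfies

$$1+\psi_j(s)\le1+4.8\big(\tfrac12+\eta^{-3}\big)\le5\eta^{-3}=\eta/\theta.\tag{6}$$

We claim that for a node $v$ at depth $T-j$,

$$\mathbb E[e^{\theta Z_v}\mid s_v]\le e^{\theta\psi_j(s_v)}.\tag{7}$$

We argue by induction on $j$, using $e^z\le1+az$ for $0\le z\le\eta$. For $j=0$ the left side of (7) is at most $1+a\theta\rho(h,A_v)$, which suffices.

For $j\ge1$ we have $Z_v=(\xi_0+Z_{v0})+(\xi_1+Z_{v1})$, and the two summands are independent given $s_v$. Also, $\xi_i$ is determined by $s_v$ and $s_{vi}$. The induction hypothesis, (6) and (3) give, in turn,

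$$\begin{aligned}\mathbb E[e^{\theta Z_v}\mid s_v]&\le\prod_{i=0}^1\mathbb E\big[e^{\theta(\xi_i+\psi_{j-1}(s_{vi}))}\mid s_v\big]\\&\le\prod_{i=0}^1\Big(1+a\theta\,\mathbb E[\xi_i+\psi_{j-1}(s_{vi})\mid s_v]\Big)\\&\le\exp\Big(a\theta\big(4\rho(h,A_v)+2\,\mathbb E_{s_v}\psi_{j-1}(s_1)\big)\Big).\end{aligned}$$

By (5), this is (7). At the root, (6) and (7) yield $\mathbb E\,e^{\theta Z(h)}\le e^\eta<5/4$. □

### 3.6 Combining

With the parameters (4), $\lambda\le D\eta^2\sum_{u\ge1}e^{-\eta u}\le D\eta$. Since $4/\ln2<6$,

$$\sigma M^De^\lambda\le2^\Delta e^{4D\eta}\le2^{\Delta(1+\varepsilon)}.$$

Take $K=2^{\Delta(1+\varepsilon)}\ge4$ and $T=\lfloor\log_Kn\rfloor-1$. Then

$$2^{T-1}\ge\tfrac18n^{1/(\Delta(1+\varepsilon))}\ge\tfrac18n^{(1-\varepsilon)/\Delta}.\tag{8}$$

If $T<1$, then (8) shows that a single point proves the theorem. So let $T\ge1$.

Since $K^T\le n/4$, Lemma 5 gives $\mathbb E\,\Gamma\le2^T/8$. Hence $\mathbb P(\Gamma\ge2^{T-1})\le1/4$. By Lemma 6, Markov's inequality and a union bound,

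$$\mathbb P\big(Z(h)\ge\theta^{-1}\ln(2|\mathcal H|)\text{ for some }h\in\mathcal H\big)\le5/8.$$

Fix an outcome in which neither event occurs. Obtain $Y$ from $\widetilde Y$ by keeping the first occurrence of each point. Then $Y$ has at least $2^T-\Gamma\ge2^{T-1}$ entries, and in the ordered case it is increasing. Deleting entries cannot increase the number of runs, so (2) gives

$$\operatorname{runs}_Y(\mathcal H)\le1+12960\,\varepsilon^{-4}\ln(2|\mathcal H|)\le R.$$

Together with (8), this proves Theorem 1. □

## 4 Proof of Theorem 2 and Corollary 1

### 4.1 The exponents

For an integer $q\ge1$, write each $x\in[n]$ as

$$x-1=b(x)\,q^D+\sum_{j=0}^{D-1}c_j(x)\,q^j,\qquad0\le c_j(x)<q.$$

Let $\mathcal H$ consist of the zero function and the indicators of the sets $\{x:c_j(x)\ge t\}$, for $0\le j<D$ and $1\le t<q$. Two thresholds of the same digit are never shattered, so $VC^*(\mathcal H)\le D$.

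Suppose that $\operatorname{runs}_Y(\mathcal H)\le r$. Then at most $D(q-1)r$ pairs of consecutive entries of $Y$ differ in one of the digits $c_j$. In every other pair of consecutive entries, $b$ changes.

If $q=\lceil n^{1/D}\rceil$, then $b$ is identically zero and $q-1\le n^{1/D}$. This proves the bound on $L_D^*$.

Along an increasing sequence, $b$ changes at most $n/q^D$ times. If $q=\lceil(n/r)^{1/(D+1)}\rceil$, then both $(q-1)r$ and $n/q^D$ are at most $(r^Dn)^{1/(D+1)}$. This proves the bound on $L_D$, and with it Theorem 2(a).

### 4.2 The logarithm

Let $k=\lceil\log_2n\rceil$, and identify $[n]$ with a set of $n$ words in $\{0,1\}^k$. Let $\delta(x,y)$ be the first position at which $x$ and $y$ differ, with $\delta(x,x)=\infty$. Fix an integer $q\ge2$. For $x\in\{0,1\}^k$ and $a\in\mathbb Z/q\mathbb Z$ define

$$h_{x,a}(y)=1\iff y\ne x\ \text{ and }\ \delta(x,y)\equiv a\pmod q.$$

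**Lemma 7** *The class of all $h_{x,a}$ has dual VC-dimension at most $2$.*

*Proof:* Take three functions $h_i=h_{x_i,a_i}$, numbered so that $\delta(x_1,x_2)$ is the largest of the three pairwise values. On the set $E=\{y:\delta(x_1,y)=\delta(x_2,y)\}$, the functions $h_1,h_2$ are either equal or never both $1$. So $E$ does not shatter them. If $x_1=x_2$, then $E$ is the whole domain and we are done.

Otherwise, since the alphabet is binary, $j=\delta(x_1,x_3)$ is strictly less than $\delta(x_1,x_2)$. Every $y\notin E$ has $\delta(x_1,y)>j$, and hence $\delta(x_3,y)=j$. So $h_3$ is constant outside $E$. One of its two level sets is therefore contained in $E$, and the three functions are not shattered. □

Let $Y$ be a sequence of distinct words. Call $S\subseteq[k]$ *good* for $Y$ if $Y$ has entries $x$ and $z_j$, $j\in S$, such that $\delta(x,z_j)=j$ and $z_j$ precedes $z_{j'}$ whenever $j<j'$. The next lemma is a variant of the order-shattering argument of Anstee, Rónyai and Sali [3].

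**Lemma 8** *A sequence of $m$ distinct words has at least $m$ good sets.*

*Proof:* We use induction on $k$. The cases $m=0$ and $k=0$ are trivial. Split $Y$ into subsequences $Y_0,Y_1$ according to the first letter, and apply the induction hypothesis to the positions $2,\dots,k$. A set that is good for $Y_0$ or $Y_1$ is good for $Y$.

If $S$ is good for both, then $S\cup\{1\}$ is good for $Y$ as well. To see this, let $z_1$ be the first entry of $Y$, and take the other witnesses from the subsequence that does not contain $z_1$. Thus $Y$ has at least as many good sets as $Y_0$ and $Y_1$ together. □

Given $\alpha$, choose $0<\gamma<1/2$ whose binary entropy is less than $\alpha$, and put $q=\lceil4/\gamma\rceil$. Let $Y$ have at least $n^\alpha$ entries. For large $n$ we have $n^\alpha>\sum_{i\le\gamma k}\binom ki$. By Lemma 8 there is then a good set $S$ with more than $\gamma k$ elements. Let $x$ and $z_j$, $j\in S$, be its witnesses.

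At most $k/q\le\gamma k/4$ pairs of consecutive elements of $S$ differ by $q$ or more. So for large $n$, at least $\gamma k/2$ consecutive pairs $j<j'$ have different residues modulo $q$. For some residue $a$, at least $\gamma k/(2q)$ of these pairs have $j\equiv a$. Each of them gives $h_{x,a}(z_j)=1$ and $h_{x,a}(z_{j'})=0$.

The words $z_j$ occur in $Y$ in the order of their indices, so $\operatorname{runs}_Y(h_{x,a})>\gamma k/(2q)$. In view of Lemma 7, Theorem 2(b) holds with $\beta=\gamma/(2q)$. □

### 4.3 The trade-off

The first assertion of Corollary 1 follows from Theorem 2(b), and the upper bounds follow from Theorem 2(a).

For the lower bounds, note that $VC(\mathcal H)<2^{D+1}$. So Theorem 1 applies on every nonempty subset of $[n]$ with at most $R'=C_D\varepsilon^{-4}\ln n$ runs, for a suitable $C_D\ge1$. Choose

$$\varepsilon=\max\big\{(C_D\ln n/r)^{1/4},\ 1/\ln n\big\}.$$

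Then $\varepsilon\to0$ and $R'\le\min\{r,C_D\ln^5n\}$. Put $p=\lfloor r/R'\rfloor\ge r/(2R')$. A concatenation of at most $p$ sequences given by Theorem 1 has at most $r$ runs.

In the ordered case, divide $[n]$ into $p$ intervals of length at least $n/(2p)$ and take one sequence from each. The total length is at least

$$\frac p8\Big(\frac n{2p}\Big)^{(1-\varepsilon)/(D+1)}\ge\frac{n^{-\varepsilon}}{32R'}\,(r^Dn)^{1/(D+1)}.$$

In the free case, extract disjoint sequences one after another. Stop after $p$ of them, or when fewer than $n/2$ points remain. The total length is at least

$$\min\Big\{\frac n2,\ \frac{n^{-\varepsilon}}{32R'}\,rn^{1/D}\Big\}.$$

These are the required bounds. If $r\ge C_D\ln^5n$, then $n^{-\varepsilon}=1/e$, which gives the last assertion. □

## 5 Graphs

Nguyen, Scott and Seymour [14] proved the Erdős–Hajnal conjecture for graphs of bounded VC-dimension. Hanneke and Shaeiri [9] showed that the exponent has order $1/d$ in dimension $d$. The tree of Section 3 gives a short proof of their lower bound, which we include to illustrate the construction. The pruning below, and its use of symmetry, appear in [9].

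Let $\mathcal H$ be the class of neighbourhood indicators of a graph on $[n]$, with $VC(\mathcal H)\le d$ and $d\ge1$. By symmetry $VC^*(\mathcal H)\le d$. Use the free case with

$$D=d,\qquad g_u=8d\,4^u,\qquad M=32,\qquad T=\lfloor(\log_2n)/(8d)\rfloor.$$

We may assume $T\ge1$, as otherwise the conclusion below is trivial. Here $\lambda\le8d/7$, so Lemma 5 applies with $K=2^{7d}$ and gives $\mathbb E\,\Gamma\le1/2$.

In the free case the two directions have the same law. By (3) and Lemma 3, for every $h$ and every child $vi$ of a node $v$,

$$\mathbb E[Z_{vi}\mid s_v]\le\sum_{u\ge1}2^{u-1}\cdot\frac4{8\cdot4^u}=\frac14.$$

So, given $s_v$, the function $h$ is constant on the points below $vi$ with probability at least $3/4$.

Keep a leaf $w$ if the neighbourhood indicator of $y_w$ is constant on the points of each of the $T$ subtrees hanging off the path to $w$. Given $x_w$ and the states on that path, these subtrees are independent, and each has its original law given the state of its parent. Thus $w$ is kept with probability at least $(3/4)^T$. After repeated points are deleted, some outcome leaves at least

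$$(3/2)^T-\tfrac12\ge\tfrac13n^{1/(14d)}$$

vertices.

At each node, the adjacency matrix between the surviving vertices below its two children has constant rows and constant columns, so it is constant. The survivors therefore induce a cograph. A cograph on $m$ vertices has a clique or an independent set of size at least $\sqrt m$. Hence the graph has one of size at least $\frac12n^{1/(28d)}$.

## 6 Conclusion

Every class of bounded VC-dimension consists entirely of functions with long runs, once it is restricted to a suitable subsequence of polynomial length. The best exponent is $1/(D+1)$ in the given order and $1/D$ if reordering is allowed. For $D\ge2$, logarithmically many runs are both necessary and sufficient for polynomial length. The proof refines the domain at all scales at once and bounds the total cost by a discounted count of shattered sets.

Two questions remain open. We do not know the least number of runs that permits length $\Omega(n^{1/(D+1)})$ with no loss in the exponent; for fixed $D\ge2$ its order lies between $\log n$ and $\log^5n$. Nor do we know the growth of $L_D(n,r)$ when $r$ is a large constant.

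## Bibliography

[1] N. Alon, D. Haussler, and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik-Chervonenkis dimension. In *Proc. 3rd Symposium on Computational Geometry*, pages 331–340, 1987.

[2] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. arXiv:1503.07648.

[3] R. P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

[4] P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 33(3):233–282, 1983.

[5] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4:467–489, 1989.

[6] A. Chernikov, S. Starchenko, and M. E. M. Thomas. Ramsey growth in some NIP structures. arXiv:1609.05951.

[7] D. Conlon, J. Fox, J. Pach, B. Sudakov, and A. Suk. Ramsey-type results for semi-algebraic relations. *Trans. Amer. Math. Soc.*, 366:5043–5065, 2014.

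[8] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2:463–470, 1935.

[9] S. Hanneke and A. Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[12] T. Hons. A polynomial Ramsey statement for bounded VC-dimension. arXiv:2502.20461.

[13] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.

[14] T. Nguyen, A. Scott, and P. Seymour. Induced subgraph density. VI. Bounded VC-dimension. arXiv:2312.15572.

[15] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[16] J. Ratsaby. On the VC-dimension and Boolean functions with long runs. Manuscript, April 2006.

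[17] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[18] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 41:247–261, 1972.

[19] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[20] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.
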